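# The price of instance optimality in stochastic convex optimization: What is attainable below the burn-in threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Pananjady proved a local minimax lower bound of order $\operatorname{tr}(\Lambda)/n$ for smooth, strongly convex stochastic optimization, valid once the sample size $n$ exceeds a constant multiple of $\tau=L_H^2\operatorname{tr}(\Lambda)$. Here $\Lambda$ is the asymptotic covariance and $L_H$ is a normalized Lipschitz constant of the Hessian. We determine how closely the local minimax risk can be matched at smaller sample sizes. The *price* of an estimator is the largest ratio, over radii $r$, of its mean squared error truncated at $r^2$ to the local minimax risk at radius $r$.

For additive Gaussian noise, condition number $\kappa$ and dimension $d$, sample average approximation has price at most $64\min\{\kappa,d\}$ for every $n$, without any Hessian smoothness. Its price is $O(1)$ once $n\ge64\tau\log\min\{\kappa,d\}$. Conversely, every estimator has price $\Omega(\min\{\kappa,d\})$ on some instance where $n$ is at least a constant fraction of $\tau$ and the local minimax risk is still of order $\operatorname{tr}(\Lambda)/n$. For algorithms making at most $e^{cd}$ oracle queries, this gap persists even at infinite radius. In particular, the worst-case price of the VISOR algorithm can be improved only by logarithmic factors.

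## 1 Introduction

Suppose that we wish to minimize a $\mu$-strongly convex, $L$-smooth function
$$F(x)=\mathbb E_{z\sim P}[f(x,z)],\qquad x\in\mathbb R^d,$$
from independent samples $z_1,\dots,z_n$, with error measured by squared distance to the minimizer $x^\star$. Write $\kappa=L/\mu$, and let $\Sigma$ be the covariance of $\nabla f(x^\star,z)$.

There are two classical yardsticks. The worst-case rate $\operatorname{tr}(\Sigma)/(n\mu^2)$ is meaningful for finite $n$, but it ignores the shape of $F$. The local asymptotic rate is
$$\frac{\operatorname{tr}(\Lambda)}n,\qquad \Lambda=A^{-1}\Sigma A^{-1},\quad A=\nabla^2F(x^\star).$$
It reflects the individual instance, but only as $n\to\infty$ [5, 13].

Jiang and Pananjady [8] proposed a yardstick that is both local and non-asymptotic. It is the minimax risk over linear tilts of $F$ whose minimizers lie within distance $r$ of $x^\star$, with Gaussian gradient noise at the minimizer. Let $L_H$ be the least constant such that
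$$\|A^{-1}(\nabla^2F(x)-\nabla^2F(x'))\|\le L_H\|x-x'\|\quad\text{for all }x,x',\tag{1.1}$$
and set $\tau=L_H^2\operatorname{tr}(\Lambda)$. For $n\ge64\tau$ and $r=2\sqrt{\operatorname{tr}(\Lambda)/n}$, they bound this risk below by a constant times $\operatorname{tr}(\Lambda)/n$ [8, Theorem 6.1]. Their algorithm VISOR attains this rate after a longer burn-in [8, Corollary 5.8].

They also show that below the threshold, the local minimax risk can far exceed $\operatorname{tr}(\Lambda)/n$ [8, Proposition 6.2]. That result concerns the *formula* for the risk. It leaves open whether VISOR, or a better method, tracks the local minimax risk itself at every sample size.

### 1.1 An illustrative example: A well that the data miss

We first describe the obstruction informally. Split $x=(t,w)$ into a flat block $t$ with curvature about $h^{-2}$ and a stiff block $w$ with curvature about $1$. Scale the noise so that sample average approximation (SAA) misses $w^\star$ by a large constant, in a random direction. Now perturb the objective inside the unit ball around $w^\star$. A perturbation of constant size, which we call a well, can move $t^\star$ by about $h$ while preserving convexity. SAA lands outside the well and has squared error about $h^2$.

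An estimator that knows where the well is does much better. It only needs the distance from the true tilt to the center of the well. This scalar can be estimated to accuracy $d^{-1/2}$, which gives squared error about $1+h^2/d$. This raises two questions.

**Q1.** How far can SAA and VISOR be from the local minimax risk?

**Q2.** Can another method do better, at least when $n$ is close to $\tau$?

### 1.2 Contributions and organization

We answer both questions in terms of the price defined in (2.2). As in the neighborhoods of [8], the gradient noise at $x^\star$ is Gaussian throughout.

1. **A guarantee at every sample size.** With additive noise, SAA has price at most $64\min\{\kappa,d\}$, with no condition on the Hessian. Its price is also at most $C(1+\min\{\kappa,d\}e^{-n/(64\tau)})$ (Theorem 4.3). Under (1.1), VISOR obeys the same bounds up to logarithmic factors, even with multiplicative noise of level $\zeta$, once $n$ exceeds $\sqrt\kappa+\zeta^2/\mu^2$ by a logarithmic factor (Theorem 4.4).

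2. **A matching lower bound for all estimators.** Every estimator has price at least $c\min\{\kappa,d\}$ on some instance with additive noise and $n\ge c\tau$ (Theorem 5.1). The estimator may know $f$ and $\Sigma$. Thus the optimal worst-case price falls from its largest possible order to a constant between $n=c\tau$ and $n=64\tau\log\min\{\kappa,d\}$.

3. **An exponential query lower bound.** The same gap holds against the minimax risk over *all* tilts, for every algorithm making at most $e^{cd}$ queries. The queries may return derivatives of all orders (Theorem 5.2).

Section 2 defines the benchmark, and Section 3 proves the information inequality that we use. Sections 4 and 5 contain the upper and lower bounds. Longer verifications appear in the appendix.

### 1.3 Related work

**Attainability of local benchmarks.** The closest work is [8], discussed above. Following Cai and Low [2], Zhu, Chatterjee, Duchi and Lafferty [15] study a two-point benchmark for stochastic convex optimization. Under a growth condition, they attain it up to logarithmic factors in dimension one. Compton and Valiant [4] show that two-point rates for univariate location estimation are attainable for some classes of distributions and not for others.

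**Suboptimality of empirical risk minimization.** Least squares can be minimax suboptimal [1, 3]. Kur, Putterman and Rakhlin [10] trace this to bias, and prove local optimality when the variance dominates the bias. Yang and Yuan [14] study local minimax risk and the limits of SAA for the regret of linear objectives over convex sets. To our knowledge, neither the sharp ratio $\min\{\kappa,d\}$ nor its transition near $\tau$ was known.

**Techniques.** Lemma 3.1 is a form of the van Trees inequality [7], which [8] also uses. Our variation is to project a Gaussian prior onto a sublevel set of the convex conjugate. Placing bumps on an exponentially large packing is an idea from lower bounds for functional estimation [9, 11]; see [6] for a related use of packings in stochastic convex optimization. The oracle model goes back to [12].

### 1.4 Notation

We use $\|\cdot\|$ for Euclidean and operator norms, and write $\|x\|_Q^2=x^\top Qx$ and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We repeatedly use that the squared norm $Z$ of a centered Gaussian vector satisfies
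$$\mathbb EZ^2\le3(\mathbb EZ)^2.\tag{1.2}$$

## 2 Formal setup and the local benchmark

**Assumption A.** The function $F$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$.

**Assumption B.** Each $f(\cdot,z)$ is continuously differentiable, $\mathbb E\nabla f(x,z)=\nabla F(x)$, and $\nabla f(x^\star,z)\sim N(0,\Sigma)$ with $\Sigma\succ0$. For all $x,x'$,
$$\mathbb E\|(\nabla f(x,z)-\nabla F(x))-(\nabla f(x',z)-\nabla F(x'))\|^2\le\zeta^2\|x-x'\|^2.$$

Both assumptions are in force throughout. The noise is *additive* if $\zeta=0$. We set $\tau=\infty$ if $F$ has no Hessian satisfying (1.1).

Let $T=(\nabla F)^{-1}$, so that $T(\theta)$ minimizes the tilt $F-\langle\theta,\cdot\rangle$. For $0<r\le\infty$, put $\Theta_r=\{\theta:\|T(\theta)-x^\star\|\le r\}$ and
$$\mathfrak M_n(r)=\inf_{\hat x}\ \sup_{\theta\in\Theta_r}\ \mathbb E_{Y\sim N(\theta,\Sigma/n)}\|\hat x(Y)-T(\theta)\|^2.\tag{2.1}$$
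The estimator in (2.1) may depend on $F$, $\Sigma$ and $r$.

This is exactly the minimax risk over the additive-noise members of the neighborhood $\tilde{\mathcal N}(n,F,\Sigma,r)$ of [8, Section 6]. Indeed, for any such member with tilt $\theta$, the statistic $-n^{-1}\sum_i\nabla f(x^\star,z_i)$ has law $N(\theta,\Sigma/n)$. Conversely, this statistic is sufficient in the subfamily $f(x,z)=F(x)-\langle z,x\rangle$, $z\sim N(\theta,\Sigma)$. Both lower bounds in [8, Section 6] are proved on this subfamily.

**Remark 1.** Some restriction on $\zeta$ is needed to make the benchmark informative. Fix $y$ in the ball. Take the loss $\langle g,x\rangle$ with $g\sim N(0,\Sigma)$, and with probability $p$ add $p^{-1}(F(x)-\langle\nabla F(y),x\rangle)$. This instance has minimizer $y$ and lies in the unrestricted neighborhood. Antipodal choices of $y$ become indistinguishable as $p\to0$, so the unrestricted minimax risk is $r^2$ for every $n$.

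The *price* of an estimator $\hat x_n$ at an instance $(f,P)$ is
$$\operatorname{price}(\hat x_n)=\sup_{0<r\le\infty}\frac{\mathbb E[\|\hat x_n-x^\star\|^2\wedge r^2]}{\mathfrak M_n(r)}.\tag{2.2}$$
The truncation is needed because the competitor in (2.1) is told a ball of radius $r$ containing the answer, so that $\mathfrak M_n(r)\le r^2$. At $r=\infty$ the numerator is the usual mean squared error.

In Sections 3 and 4 and Appendix A, we normalize $x^\star=0$ and $F(0)=0$. We also take $r<\infty$ in the proofs there, since $r=\infty$ follows by monotone convergence. The conjugate $\psi=F^*$ has the $1/\mu$-Lipschitz gradient $T$, and
$$\max\Big\{\frac{\|\theta\|^2}{2L},\ \frac\mu2\|T(\theta)\|^2\Big\}\le\psi(\theta)\le\langle T(\theta),\theta\rangle.\tag{2.3}$$
These three bounds follow from smoothness, strong convexity and $F\ge0$, respectively.

## 3 Warmup: A localized van Trees inequality

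A Gaussian prior is not supported in $\Theta_r$, and conditioning on $\Theta_r$ destroys the regularity that the van Trees inequality needs. Projecting the prior avoids both problems.

**Lemma 3.1.** *Let $\mathcal C\subseteq\Theta_r$ be nonempty, compact and convex. Let $\vartheta\sim N(0,\Gamma)$, where $0\prec\Gamma\preceq\lambda\Sigma/n$ and $\lambda\ge1$. Let $\Pi$ be the projection onto $\mathcal C$ in the norm $\|\cdot\|_{\Gamma^{-1}}$. Then, for every $M\in\mathbb R^{d\times d}$,*
$$\big(\mathbb E\langle T(\Pi\vartheta),M\vartheta\rangle\big)^2\le2\lambda\operatorname{tr}(M\Gamma M^\top)\,\mathfrak M_n(r).$$

*Proof.* Write $\Sigma_n=\Sigma/n$. Let $Y=\Pi\vartheta+\xi$, where $\xi\sim N(0,\Sigma_n)$ is independent of $\vartheta$. It suffices to consider estimators with $\|\hat x\|\le r$. The function $a(\theta)=\mathbb E\hat x(\theta+\xi)$ is then smooth, with bounded Jacobian $\mathbb E[\hat x(\theta+\xi)\xi^\top]\Sigma_n^{-1}$.

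The map $\Pi$ is nonexpansive in $\|\cdot\|_{\Gamma^{-1}}$. Its Jacobian $J$ at $\vartheta$ therefore exists almost surely and satisfies
$$J^\top\Sigma_n^{-1}J\preceq\lambda J^\top\Gamma^{-1}J\preceq\lambda\Gamma^{-1}.$$
Gaussian integration by parts, applied to the Lipschitz map $a\circ\Pi$, gives
$$\mathbb E[\hat x(Y)\vartheta^\top]=\mathbb E[\hat x(Y)\xi^\top\Sigma_n^{-1}J]\,\Gamma.$$
Hence $S=M(\vartheta-\Gamma J^\top\Sigma_n^{-1}\xi)$ satisfies $\mathbb E\langle\hat x(Y),S\rangle=0$. Since $\xi$ is centered and independent of $\vartheta$,
$$\mathbb E\langle T(\Pi\vartheta)-\hat x(Y),S\rangle=\mathbb E\langle T(\Pi\vartheta),M\vartheta\rangle,\qquad\mathbb E\|S\|^2\le(1+\lambda)\operatorname{tr}(M\Gamma M^\top).$$
Apply the Cauchy–Schwarz inequality, use $\Pi\vartheta\in\Theta_r$, and take the infimum over $\hat x$. ∎

As a first application, we rederive the form of [8, Theorem 6.1 and Lemma D.5] that we need.

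**Lemma 3.2.** *Suppose that (1.1) holds. If $\|A^{-1}\theta\|\le1/(4L_H)$, then $\|T(\theta)\|\le2\|A^{-1}\theta\|$. Moreover, for all $n$ and $r$,*
$$\mathfrak M_n(r)\ge c\min\{\operatorname{tr}(\Lambda)/n,\ r^2,\ L_H^{-2}\}.$$

*Proof.* By (1.1), for every $\theta$,
$$\|T(\theta)-A^{-1}\theta\|\le\tfrac12L_H\|T(\theta)\|^2.\tag{3.1}$$
Suppose $\|A^{-1}\theta\|\le1/(4L_H)$. Then (3.1) rules out $\|T(s\theta)\|=1/L_H$ for all $s\in[0,1]$, so $\|T(\theta)\|<1/L_H$ by continuity. Now (3.1) yields the first claim, and also $\|T(\theta)-A^{-1}\theta\|\le\frac12\|A^{-1}\theta\|$.

Let $\rho=(r/2)\wedge(4L_H)^{-1}$ and $\mathcal C=\{\theta:\|A^{-1}\theta\|\le\rho\}\subseteq\Theta_r$. Choose a multiple $\Gamma\preceq\Sigma/n$ of $\Sigma$ such that $Z=\|A^{-1}\vartheta\|^2$ has mean $\nu=(\operatorname{tr}(\Lambda)/n)\wedge(\rho^2/30)$.

The inner product $\langle T(\Pi\vartheta),A^{-1}\vartheta\rangle$ is at least $Z/2$ when $Z\le\rho^2$, and at least $-2Z$ otherwise. By (1.2), its mean is at least $\nu/2-\frac52\mathbb EZ^2/\rho^2\ge\nu/4$. Lemma 3.1 with $M=A^{-1}$ and $\lambda=1$ gives $\mathfrak M_n(r)\ge\nu/32$. ∎

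## 4 Instance-dependent guarantees at every sample size

The key estimate compares the displacement caused by a Gaussian tilt with the local minimax risk. It uses no Hessian regularity.

**Proposition 4.1.** *Let $\vartheta\sim N(0,\Gamma)$, where $0\prec\Gamma\preceq\lambda\Sigma/n$ and $\lambda\ge1$. For every $r$,*
$$\mathbb E[\|T(\vartheta)\|^2\wedge r^2]\le64\lambda(\kappa\wedge d)\,\mathfrak M_n(r).$$

*Proof.* **The bound in $\kappa$.** Put $\ell=\mu r^2/2$ and $\mathcal C=\{\psi\le\ell\}$. By (2.3), this is a compact convex subset of $\Theta_r$. The optimality conditions for the projection give
$$\vartheta-\Pi\vartheta=\gamma\,\Gamma T(\Pi\vartheta)\ \text{ for some }\gamma\ge0,\qquad\psi(\Pi\vartheta)=\psi(\vartheta)\wedge\ell.$$
Consequently,
$$\langle T(\Pi\vartheta),\vartheta\rangle\ge\langle T(\Pi\vartheta),\Pi\vartheta\rangle\ge\psi(\vartheta)\wedge\ell.$$
Let $X=\mathbb E[\psi(\vartheta)\wedge\ell]$. Lemma 3.1 with $M=I$ gives $X^2\le2\lambda\operatorname{tr}(\Gamma)\mathfrak M_n(r)$.

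Suppose first that $\operatorname{tr}(\Gamma)\le L\ell$. Then $Z=\|\vartheta\|^2/(2L)$ has mean at most $\ell/2$. From (2.3), (1.2) and the inequality $Z\wedge\ell\ge Z-Z^2/(4\ell)$, we get $X\ge\operatorname{tr}(\Gamma)/(4L)$. Therefore
$$\frac{\operatorname{tr}(\Gamma)}{4L}\le X\le8\lambda L\,\mathfrak M_n(r).\tag{4.1}$$
By (2.3), $\mathbb E[\|T(\vartheta)\|^2\wedge r^2]\le2X/\mu\le16\lambda\kappa\,\mathfrak M_n(r)$.

If instead $\operatorname{tr}(\Gamma)>L\ell$, apply (4.1) to the multiple of $\Gamma$ with trace $L\ell$. This gives $r^2\le64\lambda\kappa\,\mathfrak M_n(r)$, which suffices.

**The bound in $d$.** Let $\theta,\theta'\in\Theta_r$ satisfy $\|\theta-\theta'\|_{n\Sigma^{-1}}\le1$. By Pinsker's inequality, the two laws of $Y$ are within total variation $1/2$. Le Cam's two-point bound gives $\|T(\theta)-T(\theta')\|^2\le8\mathfrak M_n(r)$.

Follow the segment from $0$ to $\vartheta$, stopping early if $\|T\|$ reaches $r$. The traversed part lies in $\Theta_r$. Cutting it into pieces of length at most one in the norm $\|\cdot\|_{n\Sigma^{-1}}$, we find
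$$\|T(\vartheta)\|\wedge r\le(1+\|\vartheta\|_{n\Sigma^{-1}})\sqrt{8\mathfrak M_n(r)}.$$
The square of the right side has mean at most $16(1+\lambda d)\mathfrak M_n(r)\le32\lambda d\,\mathfrak M_n(r)$. ∎

Past the threshold, the factor $\kappa\wedge d$ is damped exponentially. The proof is in Appendix A.1.

**Proposition 4.2.** *Let $g\sim N(0,\Sigma/N)$ with $1\le N\le n$. For every $r$,*
$$\mathbb E[\|T(g)\|^2\wedge r^2]\le C\,\frac nN\Big(1+(\kappa\wedge d)e^{-N/(64\tau)}\Big)\mathfrak M_n(r).$$

**Theorem 4.3.** *Under Assumptions A and B with $\zeta=0$, for every $n\ge1$,*
$$\operatorname{price}(\hat x_n^{\rm SAA})\le\min\Big\{64(\kappa\wedge d),\ C\big(1+(\kappa\wedge d)e^{-n/(64\tau)}\big)\Big\}.$$

*Proof.* With additive noise, the SAA solution is $T(g)$, where $g=-n^{-1}\sum_i\nabla f(x^\star,z_i)\sim N(0,\Sigma/n)$. Apply the two propositions with $\lambda=1$ and $N=n$. ∎

We next allow multiplicative noise. An epoch of VISOR starts from a point $\tilde x$ and averages $N$ fresh gradients there to obtain $\hat g$. It then runs an accelerated inner loop aimed at $\underline x=T(\nabla F(\tilde x)-\hat g)$.

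We use the following guarantee from [8, Proposition 4.5], valid under our assumptions and (1.1). The inner loop takes $O(\sqrt\kappa+\zeta^2/\mu^2)$ fresh samples and evaluates two gradients on each. Conditionally on all earlier samples, its output $x^+$ satisfies
$$\mathbb E\|x^+-\underline x\|^2\le\tfrac1{16}\|\tilde x-\underline x\|^2.\tag{4.2}$$

**Theorem 4.4.** *Suppose that Assumptions A and B and condition (1.1) hold. Fix an initial point $x_0$ and an integer $K\ge1$ with $2^K\ge nL^2\|x_0-x^\star\|^2/\operatorname{tr}(\Sigma)$. Suppose $n\ge CK(\sqrt\kappa+\zeta^2/\mu^2)$. Then VISOR with $K$ epochs and $N=\lfloor n/(2K)\rfloor$ uses at most $n$ samples and $2n$ gradients, and its output $x_K$ satisfies*
$$\operatorname{price}(x_K)\le CK^2\Big(1+(\kappa\wedge d)e^{-n/(256K\tau)}\Big).$$

The proof is in Appendix A.2.

## 5 Lower bounds on the price

We now show that the factor $\kappa\wedge d$ is unavoidable even when $n$ is a constant fraction of $\tau$. The instances are scaled so that $\operatorname{tr}(\Lambda)/n$ is of order one. Rescaling $x$ or $f$ changes neither $\kappa$, $\tau$ nor the price.

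**Theorem 5.1.** *Let $n\ge1$ and $\kappa\wedge d\ge C$. There are a $C^\infty$ sample loss $f$, a covariance $\Sigma$, a number $h\ge1$ with $h^2\ge c(\kappa\wedge d)$, and a finite family of distributions $\{P_v\}$ with the following properties.*

*(a) Each $(f,P_v)$ satisfies Assumptions A and B with condition number at most $\kappa$, and*
$$\zeta=0,\qquad\tau\le Cn,\qquad c\le\operatorname{tr}(\Lambda)/n\le C.$$

*(b) Each $(f,P_v)$ has $c\le\mathfrak M_n(r)\le C$ for all $1\le r\le h$.*

*(c) For every estimator, possibly randomized and with full knowledge of $f$ and the family, some $v$ satisfies*
$$\mathbb P_v(\|\hat x_n-x^\star\|>h)\ge1-e^{-cd}.$$

*In particular, every estimator has price at least $c(\kappa\wedge d)$ at some member of the family.*

One might respond by weakening the benchmark to $r=\infty$. With additive noise and known $\Sigma$, that benchmark is attainable in principle, because one entire sample function determines $F$ up to a tilt. The next theorem shows that attaining it takes exponentially many queries.

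A *$Q$-query algorithm* is given $z_1,\dots,z_n$ and may adaptively choose at most $Q$ points. At each point it receives the values and all derivatives of all $n$ sample functions. It may be randomized, and it knows the family from which the instance is drawn.

**Theorem 5.2.** *Let $n\ge1$ and $\kappa\wedge d\ge C$. There is a finite family of $C^\infty$ instances satisfying Theorem 5.1(a), each with $c\le\mathfrak M_n(r)\le C$ for all $1\le r\le\infty$, such that every $Q$-query algorithm with $Q\le e^{cd}$ satisfies*
$$\mathbb P\big(\|\hat x_n-x^\star\|^2\ge c(\kappa\wedge d)\big)\ge1-e^{-cd}$$
*on some member of the family.*

### 5.1 Construction

**Two packings.** Put $m=\lfloor d/100\rfloor$ and $k=d-m$. Choose $4^m$ points in the ball of radius $8$ in $\mathbb R^m$ with pairwise distances greater than $2$, and call this set $\mathcal V$. This is possible because a maximal such set is a $2$-cover, and so has at least $4^m$ points by a volume comparison.

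Choose also unit vectors $e_v\in\mathbb R^k$, for $v\in\mathcal V$, with $\langle e_v,e_{v'}\rangle\le1/4$ whenever $v\ne v'$. Normalized random sign vectors fail this requirement with probability at most $16^me^{-k/32}<1$, by Hoeffding's inequality. For $v\ne v'$ we then have
$$\|19e_v-19e_{v'}\|>2,\qquad\|19e_v-20e_{v'}\|\ge\sqrt{571}>23.\tag{5.1}$$

**A well and a cone.** Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on $\|y\|\le1/2$ and to $0$ on $\|y\|\ge1$. We use the same radial profile in every dimension. Fix a smooth function $\varphi$ on $[0,\infty)$ with $\varphi'>0$, $\varphi(1)=20$, and $\varphi(\rho)=\rho$ for $\rho\notin(1/2,22)$. For $y\in\mathbb R^k$ and $h\ge1$, define
$$W(y)=-\int_{\|y\|}^\infty(\varphi(\rho)-\rho)\,d\rho,\qquad H(y)=\chi(y)\sqrt{h^{-2}+\|y\|^2}.$$
The well $W$ vanishes for $\|y\|\ge22$. The function $H$ is a cone with a rounded tip.

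**The instances.** For $U\subseteq\mathcal V$ and constants $b,\beta$ chosen below, set
$$G_U(u,w)=\frac12\|u\|^2+\frac\beta2\|w\|^2+b\sum_{v\in\mathcal V}H(u-19e_v)+\sum_{v\in U}W(u-20e_v)\,\chi(w-v).$$
With $x=(t,w)\in\mathbb R^k\times\mathbb R^m$ and $s=16\beta$, let
$$f_U(x,z)=G_U(t/h,w)-\langle z,x\rangle,\qquad P_v=N\big((0,\beta v),\Sigma\big),\qquad\Sigma=n\operatorname{diag}\Big(\frac{I_k}{kh^4},\frac{s^2I_m}m\Big).$$

The wells move the minimizer by order $h$. The cones raise the curvature in $t$ at the minimizer from order $h^{-2}$ to order $h^{-1}$. This keeps $L_H$ bounded, and so places the example within a constant factor of the threshold.

The next two lemmas are proved in Appendix B.

**Lemma 5.3.** *There are universal constants $\alpha,b,C_1>0$ and $\beta\ge2$ such that the following holds for all $h\ge1$ and $U\subseteq\mathcal V$. We have $\nabla^2G_U\succeq\alpha I$. For $v\in U$, the instance $(f_U,P_v)$ has minimizer $x_v=(19he_v,v)$ and condition number at most $C_1h^2$. It satisfies $L_H\le C$ and $256\le\operatorname{tr}(\Lambda)/n\le C$.*

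**Lemma 5.4.** *If $1\le h^2\le m$, then the single-well instance $(f_{\{v\}},P_v)$ has $\mathfrak M_n(\infty)\le C$.*

The samples themselves do not identify the relevant well.

**Lemma 5.5.** *Draw $v$ uniformly from $\mathcal V$, and then draw $z_1,\dots,z_n$ from $P_v$. Every randomized guess $\hat v$ based on these samples has $\mathbb P(\hat v=v)\le e^{-m/2}$.*

*Proof.* The mean of the last $m$ coordinates of the samples, divided by $\beta$, is sufficient and has law $N(v,256I/m)$. Let $p_v$ be its density, and let $p_\circ$ be the density of $N(0,256I/m)$. Then $\int p_v^2/p_\circ=e^{m\|v\|^2/256}\le e^{m/4}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\hat v=v)\le4^{-m}\int\max_vp_v\le4^{-m}\Big(\sum_v\int\frac{p_v^2}{p_\circ}\Big)^{1/2}\le2^{-m}e^{m/8}\le e^{-m/2}.\qquad∎$$

### 5.2 Proofs of the lower bounds

Set $h^2=(\kappa/C_1)\wedge m$. When $\kappa\wedge d$ exceeds a universal constant, we have $h\ge1$ and $h^2\ge c(\kappa\wedge d)$.

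By Lemma 5.3, every instance $(f_U,P_v)$ with $v\in U$ satisfies Theorem 5.1(a). By Lemma 3.2, it also has $\mathfrak M_n(r)\ge c$ for $r\ge1$. By (5.1), the closed balls $B_v$ of radius $h$ around the points $x_v$ are disjoint.

*Proof of Theorem 5.1.* Take $f=f_{\mathcal V}$, so that all wells are present. On $B_v$ we have $\|t/h-19e_v\|\le1$. By (5.1), every well other than the one indexed by $v$ vanishes on a neighborhood of $B_v$.

The population objectives of $(f_{\mathcal V},P_v)$ and $(f_{\{v\}},P_v)$ therefore have the same set $\Theta_h=\nabla F(B_v)$, and the same map $T$ on that set. So they have the same $\mathfrak M_n(h)$, and Lemma 5.4 proves (b).

Given an estimator, guess the index of the ball containing $\hat x_n$, if there is one. For uniform $v$, Lemma 5.5 gives $\mathbb P(\hat x_n\in B_v)\le e^{-m/2}$. This proves (c). Taking $r=h$ in (2.2) gives the bound on the price. ∎

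*Proof of Theorem 5.2.* Take the instances $(f_{\{v\}},P_v)$. Lemma 5.4 gives the upper bound on $\mathfrak M_n(r)$.

Draw $v$ uniformly and draw the samples from $P_v$. Alongside the real run, consider a reference run with the same samples and random seed. It answers queries using $f_\varnothing$, and stops with an arbitrary output if more than $Q$ queries are requested. Its queries and output depend only on the samples and the seed.

Each reference query lies in at most one of the disjoint closed cylinders $\{\|w-v'\|\le1\}$, $v'\in\mathcal V$. The reference output lies in at most one ball $B_{v'}$. The reference run thus defines at most $Q+1$ guesses of $v$. By Lemma 5.5, all of them are wrong with probability at least $1-(Q+1)e^{-m/2}$.

Outside the cylinder indexed by $v$, the functions $f_{\{v\}}$ and $f_\varnothing$ agree together with all their derivatives. So when all the guesses are wrong, the two runs coincide and $\|\hat x_n-x_v\|>h$. Taking $Q\le e^{m/4}$ completes the proof. ∎

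## 6 Discussion

The threshold $\tau$ was introduced in [8] as the point beyond which the asymptotic formula becomes a valid finite-sample lower bound. Our results show that it also marks, up to a logarithm, the point at which the local minimax benchmark becomes attainable. Above it, SAA is optimal up to a constant under additive Gaussian noise. A constant factor below it, every estimator loses a factor of order $\kappa\wedge d$ on some instance. This is as much as SAA can lose with no Hessian regularity at all.

Several questions remain. We have not determined the optimal price inside the window $c\tau\le n\le64\tau\log(\kappa\wedge d)$, or whether the factor $K^2$ in Theorem 4.4 can be removed. Our upper bounds also use Gaussian noise at the optimum, and other noise laws may require a different benchmark.

## References

[1] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.

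[2] T. T. Cai and M. G. Low. A framework for estimation of convex functions. *Statist. Sinica*, 2015.

[3] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[4] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[5] J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[8] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[9] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

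[10] G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

[11] A. Nemirovski. Topics in non-parametric statistics. Saint-Flour lecture notes, Springer, 2000.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[14] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

[15] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

# Appendix

## A Proofs deferred from Section 4

### A.1 Proof of Proposition 4.2

If $N\le\tau$, the claim follows from Proposition 4.1 with $\lambda=n/N$. Suppose that $N>\tau$. Let $Z=\|A^{-1}g\|^2$ and $\nu=\mathbb EZ=\operatorname{tr}(\Lambda)/N$, so that $\nu<L_H^{-2}$. We split the expectation according to the event $\mathcal G=\{Z\le1/(16L_H^2)\}$.

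On $\mathcal G$, Lemma 3.2 gives $\|T(g)\|^2\le4Z$. By the second part of that lemma, the contribution of $\mathcal G$ is at most
$$(4\nu)\wedge r^2\le\frac{4n}N\min\{\operatorname{tr}(\Lambda)/n,\ r^2,\ L_H^{-2}\}\le C\frac nN\mathfrak M_n(r).$$

For the complement, which is empty if $L_H=0$, we use
$$\mathbf 1_{\mathcal G^c}\le e^{-N/(64\tau)}e^{Z/(4\nu)}.$$
The matrix $B=\Sigma^{1/2}A^{-2}\Sigma^{1/2}/(2N\nu)$ is positive definite with trace $1/2$. Multiplying the density of $g$ by $e^{Z/(4\nu)}$ gives $\det(I-B)^{-1/2}$ times the density of $\vartheta\sim N(0,\Gamma)$, where
$$\Gamma=N^{-1}\Sigma^{1/2}(I-B)^{-1}\Sigma^{1/2}\preceq2\Sigma/N.$$
Also $\det(I-B)\ge1-\operatorname{tr}(B)=1/2$. Hence $\mathcal G^c$ contributes at most
$$\sqrt2\,e^{-N/(64\tau)}\,\mathbb E[\|T(\vartheta)\|^2\wedge r^2].$$
Proposition 4.1 with $\lambda=2n/N$ finishes the proof. ∎

### A.2 Proof of Theorem 4.4

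For a large enough constant in the hypothesis on $n$, the inner loops use at most $n/2$ samples in total. Also $N\ge n/(4K)$ and $N\ge18\zeta^2/\mu^2$.

Let $x_j$ be the output of epoch $j$. Let $g_j=-N^{-1}\sum_i\nabla f(0,z_i)$, where the sum runs over the $N$ samples averaged in that epoch. Then $g_j\sim N(0,\Sigma/N)$. The target of the inner loop is $\underline x_j=T(g_j+\xi_j)$, where Assumption B gives
$$\mathbb E[\|\xi_j\|^2\mid\text{earlier epochs}]\le\zeta^2\|x_{j-1}\|^2/N.$$
Condition on everything before this inner loop. By (4.2) and the Lipschitz continuity of $T$, the conditional mean of $\|x_j\|^2$ is at most
$$\tfrac18\|x_{j-1}-\underline x_j\|^2+2\|\underline x_j\|^2\le\tfrac14\|x_{j-1}\|^2+\tfrac92\|T(g_j)\|^2+\tfrac9{2\mu^2}\|\xi_j\|^2.$$

Let $\rho=\mathbb E[\|T(g_1)\|^2\wedge r^2]$. Let $\mathcal E_j$ be the event that $\|T(g_i)\|\le r$ for all $i\le j$. This event is determined before the $j$th inner loop, and $\mathcal E_j\subseteq\mathcal E_{j-1}$. Therefore
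$$\mathbb E[\|x_j\|^2\mathbf 1_{\mathcal E_j}]\le\tfrac12\mathbb E[\|x_{j-1}\|^2\mathbf 1_{\mathcal E_{j-1}}]+\tfrac92\rho.$$
Put $\varepsilon^2=\operatorname{tr}(\Sigma)/(nL^2)$, so that $2^{-K}\|x_0\|^2\le\varepsilon^2$. A union bound gives $r^2\mathbb P(\mathcal E_K^c)\le K\rho$. Iterating the recursion, and using that the truncated loss never exceeds $r^2$, we obtain
$$\mathbb E[\|x_K\|^2\wedge r^2]\le(\varepsilon^2\wedge r^2)+(K+9)\rho.$$

Finally, $\|T(g_1)\|^2\ge\|g_1\|^2/L^2$, and the right side has mean at least $\varepsilon^2$. By (1.2) and the Paley–Zygmund inequality, it exceeds $\varepsilon^2/2$ with probability at least $1/12$. Thus $\varepsilon^2\wedge r^2\le24\rho$, and the truncated risk is at most $(K+33)\rho$. Proposition 4.2 with $n/N\le4K$ gives the theorem. ∎

## B Proofs deferred from Section 5

### B.1 Proof of Lemma 5.3

**The building blocks.** The functions $\chi$ and $W$ are fixed smooth functions of $\|y\|^2$ with bounded support. Their derivatives of orders zero to three are therefore bounded in operator norm, uniformly in the dimension. Moreover,
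$$\nabla W(y)=\Big(\frac{\varphi(\|y\|)}{\|y\|}-1\Big)y.$$
The eigenvalues of $I+\nabla^2W(y)$ are $\varphi'(\|y\|)$ and $\varphi(\|y\|)/\|y\|$. Hence $I+\nabla^2W\succeq4\alpha I$ for a universal $\alpha\in(0,1/4]$.

The function $\phi(y)=\sqrt{1+\|y\|^2}$ is convex and satisfies $\|\nabla\phi\|\le1$, $\|\nabla^2\phi\|\le1/\phi$ and $\|\nabla^3\phi\|\le6/\phi^2$. We have $H(y)=\chi(y)h^{-1}\phi(hy)$. So $H$ is convex on $\|y\|\le1/2$, and its first three derivatives are bounded uniformly in $h$ on $\|y\|\ge1/2$. It follows that
$$\nabla H(0)=0,\quad\nabla^2H(0)=hI,\quad-CI\preceq\nabla^2H\preceq ChI,\quad\|\nabla^3H\|\le Ch^2.\tag{B.1}$$
Within each of the two sums defining $G_U$, the terms have disjoint closed supports. At any point, at most one cone and one well contribute.

**Convexity and smoothness.** Since $0\le\chi\le1$, the $uu$ block of $\nabla^2G_U$ is at least $(4\alpha-Cb)I$. Fix $b$ so that this is at least $3\alpha I$. The $uw$ block has norm at most $C$, and the $ww$ block is at least $(\beta-C)I$. A large enough universal $\beta\ge2$ therefore gives $\nabla^2G_U\succeq\alpha I$.

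Let $D=\operatorname{diag}(h^{-1}I_k,I_m)$. The population Hessian is $\nabla^2F(x)=D\nabla^2G_U(Dx)D\succeq\alpha h^{-2}I$. By (B.1), the cones contribute at most $C/h$ to its norm, and the other terms contribute at most $C$. The condition number is thus at most $C_1h^2$.

**The minimizer.** Let $v\in U$. Since $\nabla W(-e_v)=-19e_v$, $\nabla H(0)=0$, and $\chi=1$ near $0$, we have
$$\nabla G_U(19e_v,v)=(0,\beta v).$$
Therefore $\nabla F(x_v)=0$. The Hessian at $x_v$ is $A=\operatorname{diag}(A_1,\beta I_m)$, where
$$A_1=h^{-2}\big(I+\nabla^2W(-e_v)+bhI\big)\succeq(b/h)I.$$
Consequently,
$$\frac{\operatorname{tr}(\Lambda)}n=\frac{\operatorname{tr}(A_1^{-2})}{kh^4}+\frac{s^2}{\beta^2}\in[256,\ 256+b^{-2}].$$

**The Hessian condition.** The cones contribute $bh^{-2}\sum_{v'}\nabla^2H(t/h-19e_{v'})$ to the $tt$ block of $\nabla^2F$. By (B.1), this term is $Cb/h$-Lipschitz. Since $\|A_1^{-1}\|\le h/b$, it contributes at most $C$ to $L_H$.

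The wells contribute $DE(Dx)D$, where $E$ is a $C$-Lipschitz matrix-valued function. Since $\|A^{-1}D\|\le\max\{1/b,1/\beta\}$ and $\|D\|\le1$, this term also contributes at most $C$. The rest of the Hessian is constant. ∎

### B.2 Proof of Lemma 5.4

Define
$$\tilde G(u,w)=G_{\{v\}}(u,v+w)-\beta\langle v,w\rangle.$$
Up to a constant, the population objective is $\tilde G(t/h,w-v)$. By Lemma 5.3, the inverse gradient $S=(S_1,S_2)=(\nabla\tilde G)^{-1}$ is $1/\alpha$-Lipschitz. For a tilt $\theta=(\theta_1,\theta_2)$,
$$T(\theta)=\big(hS_1(h\theta_1,\theta_2),\ v+S_2(h\theta_1,\theta_2)\big).$$

The function $\tilde G$ depends on $w$ only through $\|w\|$. Hence $S_1(p,q)=\Psi(p,\|q\|)$ for a $1/\alpha$-Lipschitz map $\Psi$.

For $\|w\|\le1/2$, we have $\nabla\tilde G(u,w)=(\nabla_u\tilde G(u,0),\beta w)$. Since $\beta\ge2$, it follows that $S(p,q)=(S_1(p,0),q/\beta)$ whenever $\|q\|\le1$. Thus $\Psi(p,\cdot)$ is constant on $[0,1]$, and
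$$S_1(h\theta_1,\theta_2)=\Psi(h\theta_1,\varrho),\qquad\varrho=\max\{\|\theta_2\|,1\}.$$

Now observe $Y=\theta+g$ with $g\sim N(0,\Sigma/n)$. Then $\mathbb E\|g_1\|^2=h^{-4}$ and $g_2\sim N(0,s^2I/m)$. Define
$$\hat\varrho=\max\{\|Y_2\|^2-s^2,\ 1\}^{1/2},\qquad\hat x=\big(h\Psi(hY_1,\hat\varrho),\ v+S_2(hY_1,Y_2)\big).$$
The statistic $\|Y_2\|^2-s^2$ is unbiased for $\|\theta_2\|^2$, with variance $(4s^2\|\theta_2\|^2+2s^4)/m$. Since $|\hat\varrho-\varrho|\le|\hat\varrho^2-\varrho^2|/\varrho$,
$$\mathbb E(\hat\varrho-\varrho)^2\le\frac{4s^2\|\theta_2\|^2+2s^4}{m\varrho^2}\le\frac{4s^2+2s^4}m.$$
The Lipschitz bounds on $\Psi$ and $S_2$ now give, for every $\theta\in\mathbb R^d$,
$$\alpha^2\,\mathbb E\|\hat x-T(\theta)\|^2\le h^2\Big(h^{-2}+\frac{4s^2+2s^4}m\Big)+h^{-2}+s^2.$$
The right side is bounded by a universal constant because $1\le h^2\le m$. ∎
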